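# Sharp Excess Risk Bounds for Randomized Smoothing with Noise-Augmented Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies a classifier by letting it vote over noisy copies of its input, and the voting classifier is usually trained on noisy data. Pal and Sulam bounded the resulting excess risk by the data mass left uncovered when balls inside the decision regions are shrunk. For Gaussian training noise of level $\alpha$ and smoothing noise of level $\beta$ in dimension $d$, their shrinkage is about $(\alpha+\beta)\sqrt d$, which suggests that augmentation cannot help in the worst case.

We determine the optimal shrinkage for the Bayes classifier of the augmented data, up to absolute constants for all noise levels and radii, and with its exact leading constant near the best noise level. Matching the two levels lowers the shrinkage to order $\beta d^{1/4}$. The best training noise exceeds $\beta$ by a relative amount of order $d^{-1/3}$ and lowers the shrinkage to order $\beta d^{1/6}$. No choice of $\alpha$ improves this exponent. The upper bounds hold for every data distribution and need no confidence margin.

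## 1 Introduction

Small adversarial perturbations can change the output of an accurate classifier. Randomized smoothing (Lecuyer et al., 2019; Cohen et al., 2019) gives a provable defense by replacing a base classifier with its majority vote under input noise. The desired certificate dictates the level $\beta$ of this noise. The level $\alpha$ of the noise added during training is free, and it strongly affects accuracy.

Pal and Sulam (2023) gave a general bound on the accuracy lost in this procedure. Their bound worsens as $\alpha$ grows, and they concluded that a benefit from augmentation requires further assumptions on the data. They also asked for a quantitative theory of the best $\alpha$. This leaves several questions. How much of a decision region can really be lost? Can augmentation improve a guarantee that holds for all distributions? Should $\alpha$ equal $\beta$?

Our contributions are the following.

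1. We find the radius of the part of a decision ball that survives augmentation and smoothing in the worst case. This gives a sharp form of the bound of Pal and Sulam (their Theorem 4.2) for the Bayes classifier of the augmented data.
2. We show that augmentation reduces the dimension dependence of the shrinkage from $d^{1/2}$ to $d^{1/6}$, and that the exponent $1/6$ is optimal.
3. We identify the best training noise, including its leading constant. It is strictly larger than the smoothing noise.
4. We trace the different conclusion of the earlier work to its formula for the trained classifier, which omits the marginal distribution of the data. We also give the optimal radius under that formula.

Section 2 fixes the setting. Section 3 describes the results and Section 4 states them precisely. Sections 5 and 6 discuss earlier work and limitations. The proofs are in the appendices.

## 2 Preliminaries and Setup

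Let $(X,Y)$ have any distribution on $\mathbb R^d\times\{0,1\}$. Write $p_X$ for the law of $X$, and fix a version $h(x)$ of $\mathbb P(Y=1\mid X=x)$. With $\psi(t)=\mathbb 1[t\ge 1/2]$, the classifier $\psi(h)$ minimizes the risk $R(f)=\mathbb P(f(X)\ne Y)$.

Unless stated otherwise, $p_\sigma$ is the density of $\mathcal N(0,\sigma^2I_d)$, $Z$ is a standard Gaussian vector, and $\alpha,\beta>0$. The Euclidean ball $B(c,\rho)$ is open, and is empty if $\rho\le0$. We write $\asymp$ for equality up to absolute constant factors, and $\sim$ for a ratio tending to one.

**The trained classifier.** Following Pal and Sulam, we assume that training returns the Bayes classifier of $(X+\alpha Z,Y)$. By Bayes' rule, this classifier and its smoothed version are

$$
f=\psi(h_\alpha),\qquad h_\alpha=\frac{(h\,p_X)*p_\alpha}{p_X*p_\alpha},\qquad g=\mathrm{Smooth}_\beta(f)=\psi(f*p_\beta).\tag{1}
$$

We study the excess risk $\Delta_{\alpha,\beta}=R(g)-R(\psi(h))$.

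Put $\mu_1=(2h-1)_+\,p_X$ and $\mu_0=(1-2h)_+\,p_X$. Then $f(z)=1$ exactly when $(\mu_1*p_\alpha)(z)\ge(\mu_0*p_\alpha)(z)$. The excess risk is the total mass of the measure

$$
\Delta(S)=\mu_1(S\cap\{g=0\})+\mu_0(S\cap\{g=1\})\le p_X(S).
$$

**The earlier bound.** Call a ball *pure* if $\psi(h)$ is constant on it. Take disjoint pure balls $B(c_k,\omega_k)$ on which $|h-1/2|\ge\tau$. Theorem 4.2 of Pal and Sulam bounds the excess risk by

$$
1-\sum_k p_X\big(B(c_k,\omega_k-r^{\rm PS})\big).\tag{2}
$$

Here $r^{\rm PS}$ is the $1/(1+2\tau)$-quantile of the norm of the training noise plus the median norm of the smoothing noise. (For label 0 their printed quantile level exceeds one, so we use the same level for both labels.) For Gaussian noise and fixed $\tau>0$, we have $r^{\rm PS}\sim(\alpha+\beta)\sqrt d$.

Their proof uses $h*p_\alpha$ in place of $h_\alpha$. The derivation of this expression, in their Appendix B, integrates against the law of the noise where its conditional law given the noisy input is needed. The two expressions differ in general. Our main results concern (1), and Section 4.3 treats $h*p_\alpha$.

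**The surviving radius.** Under (1), a region of very small mass can be overwhelmed from far away. For two atoms with different labels, at distance $s$ and with masses $m$ and $1-m$, the first is misclassified whenever $s^2<2\alpha^2\log\frac{1-m}{m}$. A bound like (2) therefore needs an additive tolerance, which we write as $e^{-L}$ with $L\ge2$.

**Definition 2.1.** Given $d,\alpha,\beta,L$, the *surviving radius* $\rho(\omega)$ is the largest $\rho\in[0,\omega]$ such that $\Delta(B(c,\rho))\le e^{-L}$ for every distribution and every pure ball $B(c,\omega)$. The *optimal shrinkage* is
$$r^*_{\alpha,\beta}=\sup_{\omega>0}\,\big(\omega-\rho(\omega)\big).$$

For any $M$ pure balls, which may overlap, a union bound gives

$$
\Delta_{\alpha,\beta}\le 1-p_X\Big(\bigcup_{k=1}^M B\big(c_k,\rho(\omega_k)\big)\Big)+Me^{-L}.\tag{3}
$$

## 3 Main Results

We first give simplified statements. They follow from Theorems 4.2 and 4.3.

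**Theorem 3.1 (Simplified upper bound).** *Let $d$ exceed an absolute constant, and let $L=\log(M/\varepsilon)\in[2,d]$. For every distribution and any $M$ pure balls,*

$$
\Delta_{\alpha,\beta}\le 1-p_X\Big(\bigcup_{k=1}^M B(c_k,\omega_k-r^*_{\alpha,\beta})\Big)+\varepsilon,\tag{4}
$$

*and the shrinkage has the following order.*

| Training noise | Order of $r^*_{\alpha,\beta}$ |
|---|---|
| $\alpha\le\beta/2$ | $\beta\, d^{1/2}$ |
| $\alpha=\beta$ | $\beta\,(dL)^{1/4}$ |
| $\alpha=\beta\big(1+(L/(2d))^{1/3}\big)$ | $\beta\,(dL^2)^{1/6}$ |
| $\alpha\ge2\beta$ | $\alpha\, d^{1/2}$ |

**Theorem 3.2 (The exponents are optimal).** *For large $d$ and every $\alpha$, inequality (4) fails for some distribution if the shrinkage is replaced by a small constant times $\beta d^{1/6}$. This happens already for $M=1$ and $\varepsilon=1/10$. For $\alpha=\beta$, the same holds with $\beta d^{1/4}$.*

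Two configurations explain the exponent $1/6$. Write $\alpha=\beta(1+x)$ with $\sqrt{L/d}\ll x\ll1$.

In the first, the other class surrounds the ball, and the base classifier decides by the distance to the center. The smoothing noise is shorter than the noise seen in training, which moves votes toward the inner class. The loss in radius is about $\beta\sqrt{L/x}$.

In the second, the boundary is nearly flat, and the other class is more tightly concentrated in the directions parallel to it. Short noise now counts as evidence for the wrong class, and the loss is about $\beta x\sqrt{2d}$.

These losses balance at $x=(L/(2d))^{1/3}$. Our upper bound shows that no distribution does asymptotically worse.

## 4 Detailed Results

### 4.1 The Surviving Radius

Define

$$
A=(\alpha+\beta)\sqrt d,\qquad T=\sqrt{d(\alpha-\beta)^2+\alpha^2L},
$$
$$
Q(\omega)=T\sqrt{A^2+8\omega^2}-d(\alpha^2-\beta^2).
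$$

The function $Q$ is positive. It describes the loss in squared radius, $D(\omega)=\omega^2-\rho(\omega)^2$.

**Theorem 4.1.** *There are absolute constants $c,C,d_0>0$ such that the following hold for all $\alpha,\beta,\omega>0$ and $L\ge2$.*

*(a) In every dimension, $D(\omega)\le C\min\{\omega^2,Q(\omega)\}$. Hence, for every distribution and any $M$ pure balls,*

$$
\Delta_{\alpha,\beta}\le1-p_X\Big(\bigcup_{k=1}^M B\Big(c_k,\sqrt{(\omega_k^2-CQ(\omega_k))_+}\Big)\Big)+Me^{-L}.
$$

*(b) If $d\ge d_0$, then $D(\omega)\ge c\min\{\omega^2,Q(\omega)\}$.*

*(c) If $L\to\infty$, $L/d\to0$ and $\alpha/\beta\to1$, then $D(\omega)\sim\min\{\omega^2,Q(\omega)\}$, uniformly in $\omega$.*

The proof of (2) requires the noisy input to stay inside the pure ball, which costs the full length of the noise. Our argument lets the input leave the ball. We integrate the inequality that defines a training error against a Gaussian weight. The width of the weight is chosen so that its fluctuations offset those of the likelihood ratio between the two noises. Appendices A–C contain the proof.

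### 4.2 The Best Training Noise

**Theorem 4.2.** *Let $d\ge d_0$ and $2\le L\le d$.*

*(a) The optimal shrinkage satisfies*

$$
r^*_{\alpha,\beta}\asymp
\begin{cases}
\sqrt{d(\beta^2-\alpha^2)}+\beta(dL)^{1/4},&\alpha\le\beta,\\
T+\big(\alpha^3L\sqrt d/T\big)^{1/2},&\alpha\ge\beta.
\end{cases}
$$

*(b) We have $\inf_\alpha r^*_{\alpha,\beta}\asymp\beta(dL^2)^{1/6}$. This order is attained at $\alpha=\beta(1+(L/(2d))^{1/3})$.*

*(c) If $L\to\infty$ and $L/d\to0$, then*

$$
r^*_{\beta,\beta}\sim\beta(4dL)^{1/4},\qquad \inf_\alpha r^*_{\alpha,\beta}\sim\beta(2dL^2)^{1/6}.
$$

*A choice of $\alpha$ attains the infimum asymptotically if and only if*
$$\alpha/\beta-1\sim\big(L/(2d)\big)^{1/3}.$$

*(d) If $\omega\ge\beta\sqrt L$ and $\alpha=\beta(1+\beta\sqrt L/\omega)$, then $\omega-\rho(\omega)\le C\beta\sqrt L$ for an absolute constant $C$.*

Part (d) says that the dimension disappears when the training noise is tuned to a known radius.

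The lower bounds above concern the error inside a ball. Inequality (4) has additional slack, because it counts all uncovered mass as lost. The next theorem shows that this slack does not improve the exponents.

**Theorem 4.3.** *There are absolute constants $c,d_0>0$ such that, for all $d\ge d_0$ and $\alpha,\beta>0$, some distribution has a pure ball $B(0,\omega)$ with*

$$
\Delta_{\alpha,\beta}\ge1-p_X\big(B(0,\omega-c\beta d^{1/6})\big)+\tfrac15 .
$$

*If $\alpha=\beta$, one can replace $d^{1/6}$ by $d^{1/4}$.*

This theorem concerns bounds that, like (2), count the uncovered mass once. For matched noise there is also a dimension-free bound that counts it twice. That bound does not guarantee a small error inside each ball.

**Proposition 4.4.** *For every distribution and any $M$ pure balls,*

$$
\Delta_{\beta,\beta}\le2\Big[1-p_X\Big(\bigcup_k B(c_k,\omega_k-\beta\sqrt{2L})\Big)\Big]+Me^{-L}.
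$$

### 4.3 The Convolved Regression Function

We now consider $\tilde g=\mathrm{Smooth}_\beta(\psi(h*p_\alpha))$, the classifier for which (2) was proved. In this subsection $V_\sigma$ may have any spherically symmetric, radially nonincreasing density $p_\sigma$. Put

$$
\mathsf A_\sigma(t,\theta)=\sup\{s\ge0:\mathbb P(\|se_1+V_\sigma\|<t)>\theta\},\qquad\sup\emptyset=0.
$$

Pal and Sulam use essentially this function for their spherical examples. By monotonicity, their calculation extends to arbitrary regions.

**Proposition 4.5.** *Let $0<\tau<1/2$. Bound (2) for $\tilde g$ remains true with $\omega_k-r^{\rm PS}$ replaced by $\tilde\rho(\omega_k)$, where*

$$
\tilde\rho(\omega)=\mathsf A_\beta\Big(\mathsf A_\alpha\big(\omega,\tfrac1{1+2\tau}\big),\tfrac12\Big)\ge\omega-r^{\rm PS}.
$$

*For Gaussian noise, $\tilde\rho(\omega)$ is the largest radius on which the label is always preserved, and*
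$$\tilde\rho(\omega)^2\ge\omega^2-d(\alpha^2+\beta^2)-\big(\alpha\sqrt{2/\tau}+2\beta\big)\omega.$$
*Moreover, $\tilde\rho(\omega)=0$ whenever $\omega\le\beta\sqrt{d-1}$.*

Thus $\tilde g$ suffers shrinkage of order at least $\beta\sqrt d$ for every $\alpha$. The gains in Theorem 4.2 come from the factor $p_X$ in (1).

## 5 Related Work

The closest work is that of Pal and Sulam (2023). The two-noise framework and the use of shrunken inscribed balls are theirs. They construct distributions on which augmentation hurts and others on which it helps, and they observe experimentally that the best $\alpha$ can differ from $\beta$. Mohapatra et al. (2021) show that smoothing erases a ball-shaped decision region of radius $\omega$ once $\beta$ is of order $\omega/\sqrt d$. They also give one-dimensional examples in which augmentation does not remove the bias between classes. Gao et al. (2020) study the loss of realizable hypotheses under augmentation. Cohen et al. (2019, Appendix H.3) found matched noise best among the levels they tried, with too little training noise apparently worse than too much. Theorem 4.2(a) has the same asymmetry near $\alpha=\beta$. Variance misspecification has also been studied for Gaussian mixtures (Serov et al., 2026). We know of no earlier determination of the worst-case shrinkage of (1), or of the $\alpha$ that minimizes it.

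Several of our tools are classical. Lemma B.1 is a weighted form of the change of measure used in hypothesis testing converses (see Polyanskiy et al., 2010). Lemma B.2 adapts the covering argument for kernel regression of Devroye and Wagner (1980). The scale $d^{1/4}$ is familiar from detecting a Gaussian mean of unknown direction (Ingster and Suslina, 2003). Proposition 4.4 starts from the standard fact that a majority vote at most doubles the error of a randomized classifier.

## 6 Conclusion, Limitations and Future Work

We can now answer the questions of Section 1. The worst-case loss in squared radius has order $\min\{\omega^2,Q(\omega)\}$. Augmentation improves the distribution-free guarantee by a power of the dimension. The training noise that minimizes the shrinkage is slightly larger than the smoothing noise.

These are worst-case statements, and a particular distribution may favor a different $\alpha$. They concern the benign risk, two classes, Gaussian noise and exact learning of the Bayes classifier. We have not optimized $d_0$, and we report no experiments. The exact leading constant at a fixed ratio $\alpha/\beta\ne1$ is not determined here, nor are the corresponding results for other noise families, finite samples or certified risk.

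## A Properties of the Function $Q$

We use two standard facts throughout. By Cantelli's inequality, a one-sided deviation from the mean by $k$ standard deviations has probability at most $1/(1+k^2)$. The median of $\chi^2_n$ lies in $(n-2/3,n)$ (Chen and Rubin, 1986).

Since $d|\alpha^2-\beta^2|\le AT$ and $\sqrt{1+8x^2}-1\ge2\min\{x,x^2\}$ for $x\ge0$, we have $Q(0)\le2AT$ and

$$
2T\min\{\omega,\omega^2/A\}\le Q(\omega)\le Q(0)+\min\{2\sqrt2\,T\omega,\ 4T\omega^2/A\}.\tag{5}
$$

We also have

$$
\omega(\omega-\rho(\omega))\le D(\omega)\le2\omega(\omega-\rho(\omega)).\tag{6}
$$

All statements are invariant under scaling. Unless we say otherwise, in Appendices A–C we take $\alpha=1$ and put $\delta=1-\beta^2$. We distinguish two regimes.

**The far regime: $T\ge A/3$.** Here (5) gives $\min\{\omega^2,Q(\omega)\}\asymp\omega\min\{\omega,T\}$. By (6), parts (a) and (b) of Theorem 4.1 amount to the upper and lower bounds in

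$$
\omega-\rho(\omega)\asymp\min\{\omega,T\}.\tag{7}
$$

**The near regime: $T<A/3$.** Here $1/2<\beta<2$ and $L<d$. The limit in Theorem 4.1(c) eventually lies in this regime. For $q>0$,

$$
\min_{x>0}\frac1x\Big[\frac{x^2\omega^2}q+\frac d2(x-\delta)^2+2Lq\Big]=\sqrt{\Big(d+\frac{2\omega^2}q\Big)(d\delta^2+4Lq)}-d\delta.\tag{8}
$$

At $q=(1+\beta)^2/4$ this equals $Q(\omega)$. Let $Q_1$ be its value at $q=1$. The left side shows that $Q/Q_1$ lies between $(1+\beta)^2/4$ and its reciprocal. In the near regime it therefore suffices to prove Theorem 4.1 with $Q_1$ in place of $Q$.

Define

$$
\lambda=\sqrt{\frac{d\delta^2+4L}{d+2\omega^2}},\qquad s_*=\lambda\omega,\qquad v_*=d(\lambda-\delta),\qquad N=s_*^2+\frac{v_*^2}{2d}.
$$

Expanding these definitions gives

$$
N+\delta v_*=2L,\qquad Q_1=2\omega s_*+v_*=\frac{N+2L}\lambda.\tag{9}
$$

Finally, $\lambda\le\sqrt{\delta^2+4L/d}<4$. In the limit of Theorem 4.1(c), $\lambda\to0$ uniformly in $\omega$.

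## B Proof of Theorem 4.1: Upper Bounds

Fix a label $y$ and let
$$F=\{z:(\mu_y*p_\alpha)(z)\le(\mu_{1-y}*p_\alpha)(z)\}.$$
The set $F$ contains $\{f\ne y\}$. So $g(x)\ne y$ implies $\mathbb P(x+V\in F)\ge1/2$, where $V=\beta Z$.

**Lemma B.1 (Weighted change of measure).** *Suppose $\mu_{1-y}(U)=0$, and let $w\ge0$ satisfy $w*p_\alpha\le1$ outside $U$. Suppose every $x$ in a measurable set $S\subseteq U$ satisfies*

$$
\mathbb P\big(w(x+V)\,p_\alpha(V)\ge4e^L\,p_\beta(V)\big)\ge\tfrac34 .
$$

*Then $\Delta(S)\le e^{-L}$.*

*Proof.* Let $x\in S$ and $g(x)\ne y$. The displayed event and $\{x+V\in F\}$ occur together with probability at least $1/4$. Bounding $p_\beta$ on their intersection gives
$$1\le e^{-L}\int_Fw(z)\,p_\alpha(z-x)\,dz.$$
Integrate over these $x$ against $\mu_y$ and use the definition of $F$:

$$
e^{L}\Delta(S)\le\int_Fw\,(\mu_y*p_\alpha)\le\int w\,(\mu_{1-y}*p_\alpha)=\int(w*p_\alpha)\,d\mu_{1-y}\le1.\qquad\square
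$$

**The near regime.** Let $U=B(0,\omega)$ be pure with label $y$. Put $\nu=\lambda/\beta^2$ and $u=\beta^2(1+\nu)=1+v_*/d$. Take

$$
w(z)=(1+\nu)^{d/2}\exp\Big\{\frac\nu2\Big(\frac{\omega^2}{1+\nu}-\|z\|^2\Big)\Big\}.
$$

A Gaussian integral gives
$$(w*p_1)(x)=\exp\Big\{\frac{\nu(\omega^2-\|x\|^2)}{2(1+\nu)}\Big\},$$
which is at most one outside $U$. For $x\in U$, let $W=2\log[w(x+V)p_1(V)/p_\beta(V)]$. Then

$$
W=\frac{\nu\omega^2}{1+\nu}-\nu\|x\|^2-2\nu\beta\langle x,Z\rangle+d\log u-(u-1)\|Z\|^2.
$$

Write $b=\min\{\beta,1\}>1/2$. Since $u\ge\beta^2$,
$$u-1-\log u=\int_1^u\frac{t-1}t\,dt\le\frac{(u-1)^2}{2b^2}.$$
Also $\nu/(1+\nu)\ge\nu-\nu^2$, and $\langle x,Z\rangle$ is uncorrelated with $\|Z\|^2$. Therefore

$$
\mathbb EW\ge\nu(\omega^2-\|x\|^2)-b^{-4}N,\qquad \operatorname{Var}W=4\nu^2\beta^2\|x\|^2+2d(u-1)^2\le16N.
$$

By Cantelli's inequality, $W\ge\mathbb EW-7\sqrt N$ with probability at least $3/4$. As $2\log4<3$, Lemma B.1 applies to all $x$ with
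$$\nu(\omega^2-\|x\|^2)\ge b^{-4}N+7\sqrt N+2L+3.$$
For $L\ge2$ we have $7\sqrt N+3\le4(N+2L)/\sqrt L$. Together with (9), this yields

$$
D(\omega)\le\beta^2b^{-4}\big(1+4/\sqrt L\big)\,Q_1 .
$$

This proves part (a) in the near regime, and the upper bound in part (c).

**Lemma B.2 (Covering).** *Let $K=(1+\sqrt2\beta)\sqrt d$. Let $S$ be the set of points at distance at least $5K+2\sqrt L$ from the support of $\mu_{1-y}$. Then $\Delta(S)\le e^{-L}$.*

*Proof.* Partition $\mathbb R^d$ into unit cubes. Suppose a cube $J$ contains a point $x\in S$ with $g(x)\ne y$. Since $\mathbb P(\|V\|^2>2\beta^2d)<1/2$, some $z\in F$ lies within $\beta\sqrt{2d}$ of $x$. All of $J$ lies within $K$ of $z$, so

$$
\mu_y(J)\,e^{-K^2/2}\le\int e^{-\|z-x'\|^2/2}\,d\mu_{1-y}(x').
$$

For $x'$ in the support of $\mu_{1-y}$, we have $\|z-x'\|\ge4K+2\sqrt L$. In particular, $\|x''-x'\|\le2\|z-x'\|$ for all $x''\in J$. Splitting the exponent into two equal parts gives

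$$
e^{-\|z-x'\|^2/2}\le e^{-4K^2-L}\int_Je^{-\|x''-x'\|^2/16}\,dx''.
$$

Summing over these cubes gives $\Delta(S)\le e^{-L-7K^2/2}(16\pi)^{d/2}$. This is at most $e^{-L}$ because $K^2\ge d$. $\square$

**The far regime.** Lemma B.2 gives $\omega-\rho(\omega)\le8A+2T\le26T$. This is the upper bound in (7), and it completes part (a).

Lemma B.2 treats all balls of one label at once. Taking $L=d$, a shrinkage of the original order $(\alpha+\beta)\sqrt d$ thus suffices for any number of balls, with total additive error $2e^{-d}$.

## C Proof of Theorem 4.1: Lower Bounds

Let $n=d-1\ge4$ and write points as $(x_1,x')\in\mathbb R\times\mathbb R^n$. Take parameters $t\in\mathbb R$, $s>0$, $v\ge-n$ and $m\in(0,1)$. Give class 1 mass $m$ and class 0 mass $1-m$, arranged as follows.

- If $v\ge0$, class 1 is an atom at $(t,0)$. Class 0 is uniform on $\{(t+s,x'):\|x'\|^2=v\}$. Let $S=\{(t,0)\}$.
- If $v<0$, class 1 has the law of $(t,\sqrt{|v|/n}\,Z')$, with $Z'$ standard Gaussian in $\mathbb R^n$. Class 0 is an atom at $(t+s,0)$. Let $S=\{(t,x'):\|x'\|^2\le|v|\}$.

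In both cases $\mu_1(S)\ge m/2$, and we take $h=1$ off the support of class 0. Put $\ell=\log\frac{1-m}m$ and

$$
\Gamma=s^2+\delta v+\frac{v^2}{2d},\qquad \mathcal E=2\beta s+\frac{10|v|}{\sqrt n}+\Big(3|\delta|+\frac1d\Big)\frac{v^2}n.
$$

**Lemma C.1.** *Let $\alpha=1$ and $\beta\le2$. For every $x\in S$, with probability greater than $1/2$,*

$$
2\log\frac{\mu_0*p_1}{\mu_1*p_1}(x+\beta Z)\ge2\ell-\Gamma-\mathcal E.\tag{10}
$$

*In particular, $g=0$ on $S$ if $\Gamma+\mathcal E<2\ell$.*

*Proof.* Suppose first that $v\ge0$. Let $\Lambda(r)=\mathbb Ee^{rU_1}$, with $U$ uniform on the unit sphere of $\mathbb R^n$. This function is nondecreasing for $r\ge0$ and solves $\Lambda''+(n-1)\Lambda'/r=\Lambda$. So $\phi=\Lambda'/\Lambda$ satisfies
$$(r^{n-1}\phi)'=r^{n-1}(1-\phi^2).$$
Integration gives first $0\le\phi\le r/n$ and then $\phi\ge r/n-r^3/n^3$. Hence $\log\Lambda(r)\ge r^2/(2n)-r^4/(4n^3)$.

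The left side of (10) equals
$$2\ell+2\beta sZ_1-s^2-v+2\log\Lambda(\beta\sqrt v\,\|Z'\|).$$
The events $Z_1\ge-1$ and $\|Z'\|^2\ge n-2\sqrt n$ are independent. By Cantelli's inequality, both occur with probability at least $0.84\cdot\frac23>\frac12$. On their intersection the expression is at least

$$
2\ell-2\beta s-s^2-\delta v-\frac{2\beta^2v}{\sqrt n}-\frac{\beta^4v^2}{2n}.
$$

Since $|\beta^4-1|\le5|\delta|$, this proves (10).

Now suppose $v<0$. Put $\theta=|v|/n\le1$ and $z'=x'+\beta Z'$. The left side of (10) equals

$$
2\ell+2\beta sZ_1-s^2+n\log(1+\theta)-\frac\theta{1+\theta}\|z'\|^2.
$$

The variable $\|z'\|^2$ has mean at most $n(1+\theta-\delta)$ and variance at most $48n$. With probability greater than $1/2$, therefore, both $Z_1\ge-1$ and $\|z'\|^2\le n(1+\theta-\delta)+10\sqrt n$. Now (10) follows from
$$\log(1+\theta)-\theta\ge-\frac{\theta^2}2,\qquad \frac{n\theta\delta}{1+\theta}\ge-\delta v-\frac{|\delta|v^2}n.\qquad\square$$

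For Theorem 4.1, take $m=3e^{-L}$. Then $\ell\ge L/6$ for $L\ge2$, and $\ell/L\to1$ as $L\to\infty$. If $g=0$ on $S$, then $\Delta(S)>e^{-L}$. If also $B(0,\omega)$ is pure, it follows that $\rho(\omega)\le\max_{x\in S}\|x\|$.

For $v<0$, take $t=\omega-s$. The ball is pure, so $g=0$ on $S$ implies

$$
D(\omega)\ge2\omega s+v-s^2.\tag{11}
$$

For $v\ge0$, take $t=\big(\sqrt{(\omega^2-v)_+}-s\big)_+$. The ball is again pure, and $g=0$ on $S$ implies $D(\omega)\ge\omega^2-t^2$. If $t>0$, then $\omega^2-t^2=2ts+s^2+v$ and $\omega-t\le(\omega^2-t^2)/\omega$. Hence

$$
D(\omega)\ge\min\Big\{\omega^2,\ \frac{2\omega s+v}{1+2s/\omega}\Big\}.\tag{12}
$$

**The near regime.** Take $(s,v)=\gamma(s_*,v_*)$ with $0<\gamma<1$. This is admissible, since $v_*\ge-3d/4\ge-n$. By (9) and the definition of $N$,

$$
\Gamma=2\gamma L-\gamma(1-\gamma)N,\qquad\mathcal E\le24\gamma\sqrt N+12(|\delta|+1/d)\gamma^2N.
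$$

If $12(|\delta|+1/d)\gamma\le(1-\gamma)/2$, maximizing over $N$ gives

$$
\Gamma+\mathcal E\le\gamma\Big(2L+\frac{288}{1-\gamma}\Big).\tag{13}
$$

By (9), $2\omega s+v=\gamma Q_1$ and $s^2\le\gamma^2\lambda Q_1$. Also $s/\omega=\gamma\lambda$. So whenever the right side of (13) is below $2\ell$, inequalities (11) and (12) give

$$
D(\omega)\ge\min\{\omega^2,\ \gamma(1-2\gamma\lambda)Q_1\}.
$$

Both conditions on $\gamma$ hold throughout the near regime for $\gamma=10^{-3}$. This proves part (b) there. In the limit of part (c), they eventually hold for every fixed $\gamma<1$, independently of $\omega$. Since $\lambda\to0$ uniformly, part (c) follows.

**The far regime.** Either $\alpha^2L\ge T^2/2$, or $d(\alpha-\beta)^2\ge T^2/2\ge A^2/18$. In the second situation $T\asymp A$, and either $\beta\le2\alpha/3$ or $\beta\ge3\alpha/2$. We prove the lower bound in (7) in each of these three cases.

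*Case 1: $\alpha^2L\ge T^2/2$.* Take $v=0$, $s=\sqrt\ell$ and $t=(\omega-s)_+$. Then $\{f=0\}$ is an open half-space containing both atoms, and smoothing preserves it. Hence $\omega-\rho(\omega)\ge\min\{\omega,\sqrt{L/6}\}$.

*Case 2: $\beta\le2\alpha/3$.* Here $5/9\le\delta<1$. Take $s=\min\{\omega,\sqrt d\}/50$ and $v=-4s^2$. For large $d$,

$$
\Gamma+\mathcal E\le s^2\Big(1-\frac{20}9+0.06+\frac{40}{\sqrt n}\Big)+\frac{4s}3\le-s^2+\frac{4s}3\le\frac49<2\ell.
$$

By (11), $D(\omega)\ge2\omega s-5s^2\ge\omega s$.

*Case 3: $\beta\ge3\alpha/2$.* Rescale so that $\beta=3/2$ and $\alpha\le1$. Take $s=\sqrt d/10$ and $v=d/10$. Let $x$ be the atom and let $X_0$ be drawn from class 0. Then

$$
\frac{\mu_0*p_\alpha}{\mu_1*p_\alpha}(z)=e^\ell\,\mathbb E_{X_0}\,e^{J/\alpha^2},\qquad J=\tfrac12\big(\|z-x\|^2-\|z-X_0\|^2\big).
$$

At $\alpha=1$ we have $\delta=-5/4$, so $\Gamma=-0.11d$ and $\mathcal E=0.0375d+O(\sqrt d)$. For large $d$, (10) gives $\mathbb E_{X_0}e^J\ge e^{d/40}$ with probability greater than $1/2$ over $z=x+\beta Z$. For $\alpha\le1$, Jensen's inequality gives
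$$\mathbb E_{X_0}e^{J/\alpha^2}\ge(\mathbb E_{X_0}e^J)^{1/\alpha^2}\ge e^{d/40}$$
on the same event. Thus $g(x)=0$ whenever $\ell>-d/40$. Taking $t=(\omega-s)_+$ gives $\omega-\rho(\omega)\ge\min\{\omega,\beta\sqrt d/15\}$.

This completes the proof of Theorem 4.1. $\square$

## D Proof of Theorem 4.2

Let $\bar r=\max\{\sqrt{Q(0)},\sqrt2\,T\}$ and $r_0=\beta(2dL^2)^{1/6}$.

**Part (a).** Theorem 4.1 and (6) give $\omega-\rho(\omega)\asymp\min\{\omega,Q(\omega)/\omega\}$. By (5), this minimum is at most $\sqrt{Q(0)}+2\sqrt2\,T$. It equals $\sqrt{Q(0)}$ at $\omega=\sqrt{Q(0)}$, and it tends to $2\sqrt2\,T$ as $\omega\to\infty$. Hence $r^*_{\alpha,\beta}\asymp\bar r$.

For $\alpha\le\beta$, we have $T\le A$ and
$$Q(0)\asymp AT\asymp d(\beta^2-\alpha^2)+\beta^2\sqrt{dL}.$$
For $\alpha\ge\beta$,

$$
Q(0)=\frac{A\alpha^2L}{T+\sqrt d(\alpha-\beta)}\asymp\frac{\alpha^3L\sqrt d}T.\tag{14}
$$

These estimates prove (a).

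**Part (b).** For $\alpha\le\beta$, part (a) gives a lower bound of order $\beta(dL)^{1/4}\ge\beta(dL^2)^{1/6}$. For $\alpha\ge\beta$, (14) gives

$$
\bar r^{\,3}\ge\sqrt2\,T\,Q(0)\ge A\alpha^2L/\sqrt2\ge r_0^3.\tag{15}
$$

Conversely, for $\alpha=\beta(1+x)$ with $x>0$,

$$
Q(0)\le(1+x)^3\beta^2L/x,\qquad2T^2=2\beta^2dx^2+2\alpha^2L.\tag{16}
$$

Both are $O(r_0^2)$ at $x=(L/(2d))^{1/3}$.

**Part (c).** We first show that $r^*_{\alpha,\beta}\sim\bar r$ whenever $\alpha/\beta\to1$. In this limit $K=(A/T)^{1/4}\to\infty$. We use Theorem 4.1(c) and (5).

If $\omega\le K\bar r$, then
$$(\omega-\rho)^2\le D\le(1+o(1))\big(Q(0)+4\bar r^{\,2}/K^2\big)\le(1+o(1))\,\bar r^{\,2}.$$
If $\omega\ge K\bar r$, then $D\le(1+o(1))\,2\bar r\omega=o(\omega^2)$. So $\omega-\rho=D/(\omega+\rho)\le(1+o(1))\bar r$.

For the reverse inequality, $\rho=o(\omega)$ at $\omega=\sqrt{Q(0)}$. Also, letting $\omega\to\infty$ in $\omega-\rho\ge D/(2\omega)$ gives $r^*_{\alpha,\beta}\ge(1-o(1))\sqrt2\,T$. Thus $r^*_{\alpha,\beta}\sim\bar r$.

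At $\alpha=\beta$ we have $\bar r=\beta(4dL)^{1/4}$, which is the first claim. If $\alpha/\beta-1\sim(L/(2d))^{1/3}$, then (15) and (16) give $r^*_{\alpha,\beta}\sim r_0$.

Now take any $\alpha$ with $r^*_{\alpha,\beta}\le(1+o(1))r_0$. By part (a), eventually $\alpha>\beta$, and $T=O(r_0)=o(\beta\sqrt d)$. So $\alpha/\beta\to1$, and (15) gives $r^*_{\alpha,\beta}\sim\bar r\sim r_0$. This identifies the infimum.

Finally, (15) gives $r_0^3\le\sqrt2\,T\bar r^{\,2}\le\bar r^{\,3}$, so $\sqrt2\,T\sim r_0$. Since $\alpha^2L=o(r_0^2)$, we get $\sqrt{2d}\,(\alpha-\beta)\sim r_0$. This is the stated condition on $\alpha$.

**Part (d).** Scale to $\alpha=1$. Then $1/2\le\beta<1$ and $\delta=1-\beta^2\asymp\sqrt L/\omega$. Identity (8) holds in either regime, and taking $x=\delta$ in it gives $Q(\omega)=O(\omega\sqrt L)$. Now apply Theorem 4.1(a) and (6). $\square$

## E Proof of Theorem 4.3

Put $\delta=1-\beta^2/\alpha^2$. Below, $\gamma$ is a sufficiently small absolute constant and $d$ is sufficiently large.

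**Case 1: $\beta\ge3\alpha/2$.** Use Case 3 of Appendix C with $m=0.9$, $t=0$ and $\omega=s=\beta\sqrt d/15$. Then $\Delta_{\alpha,\beta}\ge0.9$ and $p_X(B(0,\omega/2))=0.9$.

**Case 2: $\beta<3\alpha/2$ and $|\delta|\ge d^{-1/3}$.** Scale to $\alpha=1$. Apply Lemma C.1 with $m=0.9$, $s=\gamma|\delta|\sqrt d$, $v=-\gamma\delta d$ and $t=\omega-s$. We have

$$
\Gamma+\mathcal E\le-\gamma\delta^2d+O(\gamma^2\delta^2d)+O(\gamma|\delta|\sqrt d)<-2\log9 .
$$

So $\Delta_{\alpha,\beta}\ge0.45$ for every $\omega$. The ball $B(0,\omega)$ is pure, and $p_X(B(0,\omega-s/2))\to0.9$ as $\omega\to\infty$. Since $s\ge\gamma d^{1/6}$, any large $\omega$ works.

**Case 3: $|\delta|<d^{-1/3}$.** Here we arrange for most of the uncovered mass to be misclassified as well. Scale to $\beta=1$ and put
$$\xi=\frac{\gamma}{|\delta|+d^{-1/2}}\le\gamma\sqrt d.$$
We mix the three laws $P_j=\mathcal N(0,(j\xi/d)I_d)$, for $j=1,2,5$. They receive the labels $1,0,1$, and weights $\pi_j$ chosen below.

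*The vote for an annulus.* For $\|x\|^2=t$, let
$$G(t)=\mathbb P\big(d-H<\|x+Z\|^2<d+H\big).$$
Choose $H>0$ so that $G(3\xi/2)=1/2$. Chebyshev's inequality gives $H\le4\sqrt d<d$.

We claim that $G$ is strictly decreasing. The variable $\|x+Z\|^2$ has law $\chi^2_{d+2J}$, where $J$ is Poisson with mean $t/2$. Let $q_k$ be the density of $\chi^2_k$. Raising the degrees of freedom from $k$ to $k+2$ changes the probability of the interval by
$$2q_{k+2}(d-H)-2q_{k+2}(d+H).$$
For $k\ge d$ this is negative, because $\frac k2\log\frac{d+H}{d-H}>H$. The claim follows, since $J$ increases stochastically with $t$.

*The weights.* Let $a_j=\alpha^2+j\xi/d$. At $\|z\|^2=d+t$, the ratio $(P_j*p_\alpha)/(P_2*p_\alpha)$ equals $K_je^{\kappa_jt}$, where

$$
\kappa_j=\frac12\Big(\frac1{a_2}-\frac1{a_j}\Big),\qquad\log K_j=-\frac d2\int_{a_2}^{a_j}\frac{u-1}{u^2}\,du.
$$

Thus $|\log K_j|=O(\xi|\delta|+\xi^2/d)=O(\gamma)$. Moreover, $\kappa_1<0<\kappa_5$, $\kappa_5/|\kappa_1|=3+O(\gamma)$ and $|\kappa_j|H=O(\gamma)$. Define

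$$
b_1=\frac{\sinh(\kappa_5H)}{\sinh((\kappa_5-\kappa_1)H)}=\frac34+O(\gamma),\qquad b_5=\frac{\sinh(-\kappa_1H)}{\sinh((\kappa_5-\kappa_1)H)}=\frac14+O(\gamma).
$$

Then $b_1e^{\kappa_1t}+b_5e^{\kappa_5t}=1$ at $t=\pm H$. Set $\pi_j/\pi_2=b_j/K_j$ for $j=1,5$, so that
$$(\pi_1,\pi_2,\pi_5)=\big(\tfrac38,\tfrac12,\tfrac18\big)+O(\gamma).$$
By strict convexity in $t$, $f(z)=0$ exactly when $\big|\|z\|^2-d\big|<H$. Hence $g(x)=0$ exactly when $\|x\|^2<3\xi/2$.

*The risk.* Under $P_j$, $\|X\|^2/\xi\to j$ in probability as $d\to\infty$. So the Bayes risk is $o(1)$, and $\Delta_{\alpha,\beta}\ge\pi_1+\pi_2-o(1)$.

The density ratio of $P_1$ to $P_2$ is $2^{d/2}e^{-d\|x\|^2/(4\xi)}$. Since $1.3<2\log2$, the ball of radius $\omega=\sqrt{1.3\,\xi}$ is pure. The ball of radius $\sqrt{1.1\,\xi}$ has mass at least $\pi_1-o(1)$. Therefore

$$
\Delta_{\alpha,\beta}-\Big[1-p_X\big(B(0,\sqrt{1.1\,\xi})\big)\Big]\ge2\pi_1+\pi_2-1-o(1)\ge\tfrac15 .
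$$

The two radii differ by a constant times $\sqrt\xi$. Finally, $\xi\ge\gamma d^{1/3}/2$, and $\xi=\gamma\sqrt d$ when $\alpha=\beta$. $\square$

## F Proofs of Propositions 4.4 and 4.5

**Proof of Proposition 4.4.** For a classifier $f'$, put

$$
\mathcal R(f')=\int_{\{f'=0\}}\mu_1*p_\beta+\int_{\{f'=1\}}\mu_0*p_\beta.
$$

A wrong majority needs at least half of the votes, so $\Delta_{\beta,\beta}\le2\mathcal R(f)$. Since $\alpha=\beta$, the classifier $f$ minimizes $\mathcal R$. It remains to exhibit a good competitor.

Pure balls with different labels are disjoint. Choose a separating hyperplane for each such pair. Let $H_k$ be the intersection, over the pairs involving the $k$th ball, of the open half-spaces containing that ball. Sets $H_k$ with different labels are disjoint, so some $f'$ takes the label of the $k$th ball on each $H_k$.

For $x\in B(c_k,\omega_k-\beta\sqrt{2L})$, the Gaussian tail bound gives $\mathbb P(x+\beta Z\notin H_k)\le Me^{-L}/2$. Hence $\mathcal R(f')$ is at most the uncovered mass plus $Me^{-L}/2$. $\square$

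**Proof of Proposition 4.5.** For a spherically symmetric, radially nonincreasing density, $\mathbb P(\|se_1+V_\sigma\|<t)$ is nonincreasing in $s\ge0$ (Anderson, 1955). By symmetry it is at most $1/2$ when $s\ge t$, so $\tilde\rho(\omega)\le\omega$.

Suppose $h\ge1/2+\tau$ on $B(c,\omega)$. Then $h*p_\alpha>1/2$ on the concentric ball of radius $\mathsf A_\alpha(\omega,1/(1+2\tau))$. Consequently the vote for label 1 exceeds $1/2$ on $B(c,\tilde\rho(\omega))$. For label 0, apply the same argument to $1-h$. This proves the risk bound.

The distribution function of $\|V_\sigma\|$ increases strictly until it reaches one. By the triangle inequality, $\mathsf A_\sigma(t,\theta)$ is therefore at least $t$ minus the $\theta$-quantile of $\|V_\sigma\|$. Applying this twice gives $\tilde\rho(\omega)\ge\omega-r^{\rm PS}$.

For Gaussian noise the monotonicity in $s$ is strict. The choice $h=(1/2+\tau)\mathbb 1_{B(c,\omega)}$ then gives $\tilde g=0$ at every point farther than $\tilde\rho(\omega)$ from $c$. So the radius cannot be increased.

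Next, $\|se_1+\sigma Z\|^2$ has mean $s^2+d\sigma^2$ and variance at most $4\sigma^2(s^2+d\sigma^2)$. Cantelli's inequality gives

$$
\mathsf A_\sigma(t,\theta)^2\ge t^2-d\sigma^2-2\sigma t\sqrt{\theta/(1-\theta)}.
$$

Two applications give the stated lower bound on $\tilde\rho(\omega)^2$. Finally, if $\omega\le\beta\sqrt{d-1}$, then $\mathbb P(\|\beta Z\|<\omega)\le1/2$, and hence $\tilde\rho(\omega)=0$. $\square$
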